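\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pj}{\mathsf{P}}

\title{Limits of blind decoding of Gaussian ISI channels:\\ high-rate exponent, ISI types, least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study codes that are reliable on every cyclic Gaussian ISI channel whose white-input mutual information exceeds their rate. Above the critical rate we determine their best error exponent. If the channel has at least two nonzero taps, this exponent is smaller than the one announced by Farkas, and no such code attains it under generalised likelihood (least squares) decoding. For codewords with nearly orthogonal shifts, least squares is essentially the only continuous, nondegenerate, rate-independent metric of the ISI type that achieves the mutual information. For these codewords we find the exact leading term of its unavoidable loss, which is cubic in the gap between the rate and the mutual information.
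\end{abstract}

\section{Introduction}

Our subject is the channel with intersymbol interference (ISI)
\begin{equation}\label{model}
y_i=\sum_j h_jx_{i-j}+\sigma z_i ,
\end{equation}
where the $z_i$ are independent standard normal variables, the input has unit power, and indices are taken modulo the blocklength $n$. Neither side knows $h$ or $\sigma$. Let $I(h,\sigma)$ be the mutual information per symbol for white Gaussian input.

Farkas \cite{Farkas} attaches to a codeword and an output their \emph{ISI type}, the least squares estimate $(\hat h,\hat\sigma)$ of the channel. He decodes by maximising $I(\hat h,\hat\sigma)$. His Theorem 1 asserts that a single code of rate $R$ then has, on every channel, the error exponent
\begin{equation}\label{EF}
E_F(R)=\inf_{g,\tau}\Big\{\frac12\Big(\frac{\tau^2+\|g-h\|^2}{\sigma^2}-1-\ln\frac{\tau^2}{\sigma^2}\Big)+|I(g,\tau)-R|_+\Big\}.
\end{equation}
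For constant composition codes on discrete memoryless channels, the analogous rule is optimal above the critical rate \cite{CK}, and it coincides with generalised likelihood decoding. We ask what the best universal exponent for (\ref{model}) is, and how close to it ISI types can come.

Feder and Lapidoth \cite{FL} proved that a blind decoder can match the random coding exponent of the informed one on Gaussian ISI channels. Huleihel and Merhav \cite{HM} proposed a backward-channel metric with the same aim. Elkayam and Feder \cite{ElF} recently reached this aim with an explicit decoder working in frequency bands. Lapidoth and Telatar \cite{LT} showed that generalised likelihood decoding, which here means least squares, loses nothing in rate. For other channel families it can lose in exponent \cite{LZ}. These results concern particular random ensembles. They leave open what a carefully chosen codebook could do.

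We prove converses for all \emph{universal} codes, those that an informed receiver can decode whenever $I(h,\sigma)>R$. Some statements also assume that the code is \emph{white}, meaning that the shifts of each codeword are nearly orthogonal, as in \cite{Farkas}. Suppose the channel has at least two nonzero taps.
\begin{enumerate}
\item Above the critical rate, the best exponent of a universal code is an explicit function $E(R)$, and $E(R)<E_F(R)$. So Theorem 1 of \cite{Farkas} is false, whatever code and decoder are used (Theorem \ref{T1}).
\item No white code makes the decoder of \cite{Farkas} reliable on all channels with $I(h,\sigma)>R$. A continuous nondegenerate metric of the ISI type that has this property at all rates must, at fixed output power, order the types as least squares does (Theorem \ref{T2}).
\item With any universal code, least squares falls strictly short of $E(R)$. Over white universal codes and the metrics just described, the smallest loss is asymptotic to $\kappa\,((I-R)/V)^3$ as $R\uparrow I$, with explicit $\kappa,V>0$ (Theorem \ref{T3}).
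\end{enumerate}

To show that a decoder fails on an arbitrary code, one has to produce a wrong codeword that it prefers. We send the same code through a second channel with the same output spectrum, and couple the two outputs so that they nearly coincide. The input of the second channel is the wrong codeword. This builds on two known properties of good codes for a single Gaussian channel. Their outputs are close to Gaussian in divergence and in transportation distance \cite{SV,PV}, and below the decoding threshold linear estimation is asymptotically optimal for them (see \cite{BS}). An auxiliary second output also appears in converses for mismatched decoding on discrete memoryless channels \cite{AG,SB}.

Section \ref{sec:def} fixes the notation. Section \ref{sec:main} contains the lemmas and then the theorems. Section \ref{sec:num} works out an example, and Section \ref{sec:disc} discusses the scope of the results.

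\section{Definitions}\label{sec:def}

Logarithms are natural, and $\int F$ means $\frac1{2\pi}\int_{-\pi}^{\pi}F(\omega)\,d\omega$. Fix $l_n\to\infty$ with $l_n=o(n)$. Fix also a window of delays, either the \emph{causal} window $\Lambda_n=\{0,\dots,l_n\}$ of \cite{Farkas} or the \emph{two-sided} window $\Lambda_n=\{-l_n,\dots,l_n\}$. Put $\Lambda=\bigcup_n\Lambda_n$.

A \emph{channel} is a pair $(h,\sigma)$, where $\sigma>0$ and $h\ne0$ is a real sequence with finite support in $\Lambda$. We write
\[
H(\omega)=\sum_jh_je^{-\mathrm{i}j\omega},\qquad f=|H|^2/\sigma^2,\qquad I=I(h,\sigma)=\tfrac12\int\ln(1+f).
\]
We use this normalisation of $I$ in (\ref{EF}) as well. The function $f$ has finitely many zeros. The channel is \emph{flat} if $f$ is constant, that is, if $h$ has only one nonzero tap. By the Fej\'er--Riesz theorem, every nonnegative cosine polynomial equals $|H|^2$ for some finite, real, causal $h$.

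\begin{Def}
A \emph{code of rate} $R>0$ is a sequence of codebooks in $\mathbb R^n$ with $e^{nR+o(n)}$ words and $\max_x\|x\|^2\le n+o(n)$. It is \emph{universal} if its average error probability under informed maximum likelihood decoding tends to $0$ on every channel with $I(h,\sigma)>R$. It is \emph{white} if
\[
\|g*x\|^2=(1+o(1))\,n\|g\|^2
\]
uniformly over codewords $x$ and real $g$ supported in $\Lambda_n$.
\end{Def}

A codeword padded with $l_n$ zeros turns causal linear convolution into cyclic convolution. Our converses therefore cover the model of \cite{Farkas}. The codes constructed there are white, by its Lemma 2. Upper bounds on an exponent always refer to $\limsup-\frac1n\ln P_e$, and lower bounds to the $\liminf$.

\begin{Def}
Let $\Pj_x$ be the orthogonal projection onto $\{g*x:\ g\text{ supported in }\Lambda_n\}$. The \emph{ISI type} $(\hat h,\hat\sigma)$ of $(x,y)$ is given by
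\[
\hat h*x=\Pj_xy,\qquad n\hat\sigma^2=\|y-\Pj_xy\|^2 .
\]
A \emph{type metric} is a continuous function $u:\ell^2(\Lambda)\times(0,\infty)\to\mathbb R$, depending on neither $n$ nor $R$. Its decoder selects a word of a white code with the largest $u(\hat h,\hat\sigma)$.

The metric is \emph{admissible} if for every $R>0$ there is a white code of rate $R$ for which this decoder has vanishing error probability on all channels with $I(h,\sigma)>R$. It is \emph{nondegenerate} if it is not constant on any nonempty relatively open subset of a surface $\|h\|^2+\sigma^2=s$.
\end{Def}

The decoder of \cite{Farkas} has $u=I$; we omit its rounding of types to a grid. The \emph{least squares} (LS) decoder has $u=-\sigma$, and it is defined for every code, white or not. For a white code,
\begin{equation}\label{pyth}
\|\hat h\|^2+\hat\sigma^2=(1+o(1))\|y\|^2/n .
\end{equation}

A \emph{symbol} is a continuous $2\pi$-periodic function $G$ with $G(-\omega)=G(\omega)^*$. It acts on $\mathbb R^n$ by multiplying the $k$-th unitary Fourier coefficient $\tilde x_k$ by $G(2\pi k/n)$. Thus $h*x=Hx$. Let $\Pi$ be the orthogonal projection in $L^2$ that keeps the delays in $\Lambda$. For the two-sided window it is the identity.

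Throughout, $X$ is a uniformly chosen codeword and $Z$ is an independent standard normal vector. A \emph{test channel} is a pair of symbols $(G,N)$ with $N>0$. Its output is $Y=GX+\sqrt NZ$, and its \emph{output spectrum} is $S=|G|^2+N$. Define, pointwise,
\[
\iota(G,N)=\frac12\ln\frac{|G|^2+N}{N},\qquad
d(G,N\|G',N')=\frac12\Big(\frac{N+|G-G'|^2}{N'}-1-\ln\frac N{N'}\Big).
\]
We call $\int\iota(G,N)$ the \emph{information} of the test channel.

Given a channel and $\rho\ge0$, let $r_\rho(\omega)\in[0,1)$ be the solution $r$ of
\begin{equation}\label{r}
f=\frac{(1+\rho)^2\,r}{(1-r)(1+\rho r)} .
\end{equation}
The solution is smooth in $(\rho,f)$ and strictly increasing in $f$. For $f>0$ it decreases strictly to $0$ as $\rho\to\infty$. Put
\[
G_\rho=\frac{1+\rho r_\rho}{1+\rho}H,\qquad N_\rho=\sigma^2(1+\rho r_\rho),\qquad S_\rho=|G_\rho|^2+N_\rho .
\]
Then $|G_\rho|^2=r_\rho S_\rho$. For $\rho>0$, the symbol $N_\rho$ is constant only if the channel is flat. The information $R_\rho=-\frac12\int\ln(1-r_\rho)$ of this test channel decreases continuously from $I$ to $0$.

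\begin{Def}
The function $E$ on $(0,I]$ and the function $E_0$ are given by
\[
E(R_\rho)=\int d(G_\rho,N_\rho\|H,\sigma^2),\qquad E_0(\rho)=E(R_\rho)+\rho R_\rho .
\]
The \emph{critical rate} $R_{cr}$ is the value of $R_\rho$ at $\rho=1$. With $r_0=f/(1+f)$, let
\[
V=\frac12\int r_0(2-r_0),\quad
W=\int r_0^2-\Big(\int r_0\Big)^2,\quad
A=\int\Big|(1-\Pi)\frac{H/\sigma}{1+f}\Big|^2,\quad
\kappa=\frac W4+\frac A2 .
\]
\end{Def}

Note that $W>0$ unless the channel is flat. These quantities do not change when $h$ and $\sigma$ are scaled together, so we take $\sigma=1$ when computing them. From (\ref{r}), $\partial_\rho r_\rho=-r_0(1-r_0)(2-r_0)$ at $\rho=0$. Also $G_\rho=H-\rho H/(1+f)+O(\rho^2)$ uniformly in $\omega$. Hence
\begin{equation}\label{expand}
R_\rho=I-V\rho+O(\rho^2),\qquad
E(R_\rho)=\tfrac12V\rho^2+O(\rho^3),\qquad
\int|(1-\Pi)G_\rho|^2=A\rho^2+O(\rho^3).
\end{equation}

\section{Lemmas, Theorems}\label{sec:main}

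Lemma \ref{L1} identifies $(G_\rho,N_\rho)$ as the optimal test channel. Lemmas \ref{L2} and \ref{L3} show that a universal code behaves like white Gaussian input on test channels of information at most $R$, and Lemma \ref{L4} turns this into a coupling. Lemmas \ref{L5} and \ref{L6} use the coupling to find wrong codewords. Lemma \ref{L7} supplies the matching code. The three theorems then follow.

\begin{Lem}\label{L1}
Let $\sigma=1$ and $\rho\ge0$, and fix $\omega$. For all $G\in\mathbb C$ and $N>0$,
\begin{equation}\label{key}
d(G,N\|H,1)+\rho\,\iota(G,N)\ \ge\ e_\rho+d(G,N\|G_\rho,N_\rho),
\end{equation}
where $e_\rho(\omega)$ is the value of the left side at $(G_\rho,N_\rho)$. Consequently, for $0<R\le I$,
\begin{equation}\label{tangent}
E(R)\ge E_0(\rho)-\rho R=E(R_\rho)+\rho(R_\rho-R).
\end{equation}
\end{Lem}

\begin{proof}
Let $S=|G|^2+N$. Up to a term not depending on $(G,N)$, twice the left side of (\ref{key}) is
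\[
S-2\operatorname{Re}(GH^*)-(1+\rho)\ln N+\rho\ln S .
\]
We have $(1+\rho)G_\rho/N_\rho=H$ and $(1+\rho)/N_\rho-\rho/S_\rho=1$. So the left side equals
\[
e_\rho+(1+\rho)\,d(G,N\|G_\rho,N_\rho)-\rho\,d(0,S\|0,S_\rho),
\]
the constant being identified at $(G_\rho,N_\rho)$. Now $2d(G,N\|G_\rho,N_\rho)$ is the conditional divergence of two scalar complex Gaussian channels with standard Gaussian input, and $2d(0,S\|0,S_\rho)$ is the divergence of their outputs. Data processing gives (\ref{key}).

For (\ref{tangent}), insert $(G_{\rho'},N_{\rho'})$ with $R_{\rho'}=R$ and integrate, using $\int e_\rho=E_0(\rho)$.
\end{proof}

In Lemmas \ref{L2}--\ref{L6} the code is an arbitrary universal code of rate $R$.

\begin{Lem}\label{L2}
(a) For uniformly bounded real numbers $F_{n,k}$,
\[
\frac1n\sum_kF_{n,k}\big(|\tilde X_k|^2-1\big)\to0
\]
in probability and in mean. In particular, $\frac1n\langle GX,G'X\rangle\to\int\operatorname{Re}(G^*G')$ for symbols $G,G'$.

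(b) If the error probability of a decoder on a test channel $(G,N)$ stays bounded away from $0$ for large $n$, then its exponent on $(h,\sigma)$ is at most $\int d(G,N\|H,\sigma^2)$.
\end{Lem}

\begin{proof}
(a) The averages are bounded, so convergence in probability suffices. Suppose it fails. Change the sign of $F$ if necessary. Then, for some $\delta>0$ and along a subsequence, the average exceeds $\delta$ on a subcode containing at least a fraction $\delta$ of the words. Let $p_k$ be the mean of $|\tilde x_k|^2$ over this subcode, so that $\sum p_k\le n+o(n)$.

The subcode has vanishing error probability on each flat channel with signal-to-noise ratio $s>s_0=e^{2R}-1$. Fano's inequality, the Gaussian entropy bound and Hadamard's inequality give
\[
nR-o(n)\le\tfrac12\sum_k\ln(1+sp_k)\le\tfrac n2\ln(s/s_0)+\tfrac12\sum_k\ln(1+s_0p_k).
\]
Letting $s\downarrow s_0$, we get $\liminf\frac1n\sum\ln(1+s_0p_k)\ge\ln(1+s_0)$. Outside any neighbourhood of $p=1$, the function $\ln(1+s_0p)$ lies a fixed amount below its tangent at $1$. So only $o(n)$ of the $p_k$ lie outside that neighbourhood. Hence
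\[
\sum_k|p_k-1|\le2\sum_k|1-p_k|_++o(n)=o(n),
\]
which contradicts the choice of the subcode.

(b) Consider the log-likelihood ratio of the test channel to $(h,\sigma)$, divided by $n$. Under the test channel it equals
\[
\frac1{2n}\Big(\frac{\|(G-H)X+\sqrt NZ\|^2}{\sigma^2}-\|Z\|^2-\sum_k\ln\frac{N(2\pi k/n)}{\sigma^2}\Big).
\]
By (a) it tends in probability to $D=\int d(G,N\|H,\sigma^2)$. The event that an error occurs and this ratio is below $D+\varepsilon$ therefore has test probability at least some $c>0$. Its probability on $(h,\sigma)$ is at least $ce^{-n(D+\varepsilon)}$.
\end{proof}

\begin{Lem}\label{L3}
Let $Y$ be the output of a test channel $(G,N)$ with output spectrum $S$, and let $Q$ be the law of $\sqrt SZ$.

(a) If the information is at most $R$, then $D(P_Y\|Q)=o(n)$.

(b) If the information is less than $R$, then the error probability of every decoder stays bounded away from $0$, and
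\[
\E\Big\|\E[Z|Y]-\frac{\sqrt N}SY\Big\|^2=o(n).
\]
\end{Lem}

\begin{proof}
For every test channel, Lemma \ref{L2}(a) gives
\begin{equation}\label{golden}
I(X;Y)+D(P_Y\|Q)=D(P_{Y|X}\|Q\,|\,P_X)=n\int\iota(G,N)+o(n).
\end{equation}
Together with Fano's inequality, this proves the first claim of (b).

(a) Given $\varepsilon>0$, add a suitable positive constant to $|G|^2/N$ and approximate the sum uniformly by a cosine polynomial. This gives a channel $(h',1)$ with $|H'|^2>|G|^2/N$ and $R<I(h',1)<R+\varepsilon$. Its output $Y'$ satisfies $I(X;Y')\ge nR-o(n)$, by universality and Fano's inequality. By (\ref{golden}), $D(P_{Y'}\|Q')\le n\varepsilon+o(n)$, where $Q'$ is the corresponding Gaussian law.

Now apply the symbol $G/H'$ and add independent Gaussian noise of spectrum $N-|G/H'|^2$. This maps $P_{Y'}$ to $P_Y$ and $Q'$ to $Q$. Data processing proves (a).

(b) We use two facts about the flow $U_t=e^{-t}U_0+\sqrt{1-e^{-2t}}Z'$, where $Z'$ is independent with the standard Gaussian density $\phi$ \cite[Ch.~5]{BGL}. The relative Fisher information $J_t=\E\|\nabla\ln(p_{U_t}/\phi)(U_t)\|^2$ is nonincreasing, and $\int_0^\infty J_t\,dt=D(P_{U_0}\|\phi)$.

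Take $b>1$ so close to $1$ that $(bG/\sqrt S,\,1-b^2|G|^2/S)$ is a test channel of information less than $R$. Let $U_0$ be its output. Then $U_{\ln b}$ has the law of $Y/\sqrt S$, and (a) gives
\[
J_{\ln b}\le D(P_{U_0}\|\phi)/\ln b=o(n).
\]
The gradients of the log-densities of $P_Y$ and $Q$ at $y$ are $-\E[Z|Y=y]/\sqrt N$ and $-y/S$. Since $N$ and $S$ are bounded above and away from $0$, the claim follows.
\end{proof}

\begin{Lem}\label{L4}
Let $(G_1,N_1)$ and $(G_2,N_2)$ be test channels with the same output spectrum, both of information at most $R$. There is a coupling of two copies $(X,Z)$ and $(X',Z')$ of the pair (codeword, noise) such that
\[
Y_1=G_1X+\sqrt{N_1}Z,\qquad Y_2=G_2X'+\sqrt{N_2}Z'
\]
satisfy $\E\|Y_1-Y_2\|^2=o(n)$, and the two copies are conditionally independent given $Y_1$.
\end{Lem}

\begin{proof}
Talagrand's inequality \cite{Tal} states that any law $P$ on $\mathbb R^n$ can be coupled to the standard Gaussian law with mean squared distance at most $2D(P\|\phi)$. After a linear change of variables it holds for $Q$, with $2\max S$ in place of $2$. By Lemma \ref{L3}(a) and the triangle inequality for the quadratic transportation distance, $Y_1$ and $Y_2$ have a coupling with $\E\|Y_1-Y_2\|^2=o(n)$. Given this pair, draw $(X,Z)$ from its conditional law given $Y_1$. Independently, draw $(X',Z')$ from its conditional law given $Y_2$.
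\end{proof}

\begin{Lem}\label{L5}
Let the code be white, let $u$ be a type metric, and let $I(h,\sigma)=R$. Put $S=|H|^2+\sigma^2$. Let $g$ have finite support in $\Lambda$ and symbol $G$, and put $\tau^2=\sigma^2+\|h\|^2-\|g\|^2$. Suppose that
\[
|G|^2<S,\qquad \int\ln\frac{S-|G|^2}{\sigma^2}\ge0,\qquad u(g,\tau)>u(h,\sigma).
\]
Then the error probability of the $u$-decoder on $(h,\sigma')$ tends to $1$ for all $\sigma'$ in a neighbourhood of $\sigma$. The neighbourhood does not depend on the code.
\end{Lem}

\begin{proof}
The first two conditions say that $(G,S-|G|^2)$ is a test channel of information at most $R$. Apply Lemma \ref{L4} to $(H,\sigma^2)$ and this test channel. The projection $\Pj_X$ has rank $o(n)$ and is independent of $Z$, so it captures $o(n)$ of the expected noise energy. The same holds for $\Pj_{X'}$ and $Z'$. By whiteness, the types of $(X,Y_1)$ and $(X',Y_2)$ therefore tend in probability to $(h,\sigma)$ and $(g,\tau)$.

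The vector $Y=HX+\sigma'Z$ is an output of $(h,\sigma')$. Its distance from each of $Y_1$ and $Y_2$ is $(|\sigma'-\sigma|+o_P(1))\sqrt n$. Moving $y$ by $\delta\sqrt n$ moves each of $\hat h$ and $\hat\sigma$ by at most $(1+o(1))\delta$. So if $|\sigma'-\sigma|$ is small, continuity of $u$ shows that $(X',Y)$ scores strictly higher than $(X,Y)$ with probability tending to $1$.
\end{proof}

The next lemma treats test channels whose information exceeds $R$. Their outputs are at distance of order $(1-t)\sqrt n$ from outputs that can be coupled. Lemma \ref{L3}(b) shows that this costs only $O((1-t)^2)$ in the residual, and this is what makes the final constant exact.

\begin{Lem}\label{L6}
Let $(G,N)$ be a test channel with output spectrum $S$. Let $0<t<1$ and $N_1=S-t^2|G|^2$, and let $N_2$ be a symbol with $0<N_2\le S$. Put $a=\int|(1-\Pi)G|^2$ if the code is white, and $a=0$ otherwise. Suppose that
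\[
\tfrac12\int\ln(S/N_1)<R,\qquad \tfrac12\int\ln(S/N_2)\le R,
\]
\begin{equation}\label{cond}
L:=\int N_2+\int\Big[(1-t)^2|G|^2+(\sqrt{N_1}-\sqrt N)^2\Big]<\int N+a .
\end{equation}
Then the error probability of the LS decoder on $(G,N)$ stays bounded away from $0$. If the code is white, the same holds for every type metric $u(h,\sigma)=\psi(\sigma,\|h\|^2+\sigma^2)$ with $\psi$ strictly decreasing in its first argument.
\end{Lem}

\begin{proof}
Approximate $(1-\eta)(S-N_2)$ uniformly by nonnegative cosine polynomials, with $\eta>0$ small. In this way we may assume that $N_2=S-|G_2|^2$, where $G_2$ is the symbol of a finite causal filter. Apply Lemma \ref{L4} to $(tG,N_1)$ and $(G_2,N_2)$, and put $Y=GX+\sqrt NZ$.

\emph{The wrong word.} We have $Y=Y_1/t+(\sqrt N-\sqrt{N_1}/t)Z$. Lemma \ref{L3}(b), applied to $Y_1$, gives
\[
\E\big\|\E[Y|Y_1]-cY_1\big\|^2=o(n),\qquad c=\frac{t|G|^2+\sqrt{NN_1}}S .
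\]
Using in turn conditional independence, the coupling and Lemma \ref{L2}(a),
\[
\E\langle Y,G_2X'\rangle=\E\langle cY_1,G_2X'\rangle+o(n)
=\E\langle cY_2,G_2X'\rangle+o(n)=n\int c|G_2|^2+o(n).
\]
The square bracket in (\ref{cond}) equals $2S(1-c)$, and $|G_2|^2\le S$. Therefore
\[
\frac1n\E\|Y-G_2X'\|^2\to\int N_2+2\int(1-c)|G_2|^2\le L .
\]
Choose positive $\tau_1,\tau_2$ with $L<\tau_1^2<\tau_2^2<\int N+a$. For large $n$ the filter $G_2$ fits in the window. By Markov's inequality, $\hat\sigma(X',Y)\le\tau_1$ with probability at least $1-L/\tau_1^2-o(1)$.

\emph{The transmitted word.} Since $\Pj_X$ has rank $o(n)$ and $X$ is independent of $Z$,
\[
\hat\sigma(X,Y)^2=\int N+\tfrac1n\|(1-\Pj_X)GX\|^2+o_P(1).
\]
We claim that the middle term is at least $a-o_P(1)$. This needs proof only for a white code and the causal window.

Let $c_j$ be the cyclic autocorrelation of $X$ at lag $j$, divided by $n$. Whiteness says that the normalised Gram matrix of the shifts tends to the identity in operator norm, so $\sum_{j=1}^{l_n}c_j^2\to0$. For fixed $k$, Lemma \ref{L2}(a) shows that $c_{l_n+1},\dots,c_{l_n+k}$ tend to $0$ in probability. Hence, for a fixed filter $B$ with delays in $\{-k,\dots,-1\}$,
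\[
\|\Pj_XBX\|^2=O\Big(n\sum_{j=1}^{l_n+k}c_j^2\Big)=o_P(n).
\]
It follows that
\[
\|(1-\Pj_X)GX\|^2\ge2\langle(1-\Pj_X)GX,BX\rangle-\|BX\|^2
=n\int\big(2\operatorname{Re}(G^*B)-|B|^2\big)+o_P(n).
\]
The supremum of the last integral over $k$ and $B$ is $a$, which proves the claim.

Thus $\hat\sigma(X',Y)\le\tau_1<\tau_2\le\hat\sigma(X,Y)$ with probability bounded away from $0$, and on this event LS errs.

For a white code, (\ref{pyth}) shows that the second argument of $\psi$ tends in probability to $s=\int S$ for both words. Also $s\ge\int N+a>\tau_2^2$. On the same event, $X'$ therefore scores at least $\psi(\tau_1,s)-o_P(1)$, while $X$ scores at most $\psi(\tau_2,s)+o_P(1)$. Since $\psi(\tau_1,s)>\psi(\tau_2,s)$, the last statement follows.
\end{proof}

In the next lemma, the ensemble and the first decoder are the real scalar versions of those in \cite{ElF}. Frequency bands were used already in \cite{LT}. What we need is the value of the exponent, together with a bound for LS on the same code.

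\begin{Lem}\label{L7}
For every $R>0$ there are a white code of rate $R$ and a decoder, both independent of the channel, with the following properties on every channel.

(a) The decoder has exponent at least $E_0(\rho)-\rho R$ for all $\rho\in[0,1]$.

(b) The LS decoder has exponent at least $E_0(\rho)-\rho R-\kappa\rho^3-C\rho^4$ for all $\rho\in(0,\frac12]$, where $C$ depends only on the channel. On flat channels it also satisfies the bound in (a).
\end{Lem}

\begin{proof}
\emph{Step 1: the ensemble.} Choose $m=m_n\to\infty$ with $ml_n=o(n)$, and put $K=\lfloor(n-1)/(2m)\rfloor$. Split the frequencies $1,\dots,Km$ into $K$ bands of $m$ consecutive frequencies. A random word has independent band components $x_b\in\mathbb C^m$, uniform on the sphere $\|x_b\|^2=m$. It has the conjugate values at the opposite frequencies, and it vanishes at the remaining frequencies, of which there are at most $2m$. Draw $\lceil e^{nR}\rceil$ words independently.

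Let $g$ be supported in $\Lambda_n$, with symbol $G$. Let $G_b$ be the value of $G$ at the first frequency of band $b$, and let $G^\flat$ multiply band $b$ by $G_b$. We have $\int|dG/d\omega|^2\le l_n^2\|g\|^2$, and each band has width $2\pi m/n$. The Cauchy--Schwarz inequality on each band gives
\begin{equation}\label{osc}
\|Gx-G^\flat x\|^2\le8\pi^2\frac{m^2l_n^2}n\|g\|^2=o(n)\|g\|^2 .
\end{equation}
The norm $\|G^\flat x\|$ is the same for all possible words. Since $|G|^2\le|\Lambda_n|\,\|g\|^2$, the word whose used Fourier coefficients all equal $1$ has $\|Gx\|^2=(n-O(ml_n))\|g\|^2$. With (\ref{osc}), this shows that every code from the ensemble is white.

\emph{Step 2: two moments.} For a word $x$ and an output $y$, put
\[
\hat G_b=\frac{x_b^*y_b}m,\qquad
\hat N_b=\frac{\|y_b-\hat G_bx_b\|^2}m,\qquad
\hat I(x,y)=\frac1K\sum_b\iota(\hat G_b,\hat N_b).
\]
The decoder in (a) maximises $\hat I$. Both decoders are scale invariant and ignore the unused frequencies. So let $\sigma=1$, and set $y$ to zero at those frequencies. Put $n'=2K(m-2)=n-o(n)$.

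The sum $|\hat G_b|^2+\hat N_b=\|y_b\|^2/m$ does not depend on the word. For a random word $X'$ independent of $y$, the variables $e^{-2\iota(\hat G_b,\hat N_b)}$ are independent with law $\mathrm{Beta}(m-1,1)$. Hence
\begin{equation}\label{m1}
\E\,e^{n'\hat I(X',y)}=(m-1)^K=e^{o(n)} .
\end{equation}

Until Step 4, replace $H$ by $H^\flat$. For the transmitted word, $\hat G_b$ is then complex normal with mean $H_b$ and variance $1/m$, and $m\hat N_b$ is an independent $\mathrm{Gamma}(m-1)$ variable. Their joint density, multiplied by $e^{2(m-2)d(G,N\|H_b,1)}$, is
\[
\frac{m^me^{2-m}}{\pi(m-2)!}\,e^{-2N-2|G-H_b|^2}.
\]
Its integral is at most $2m^2$. The bands are independent, so
\begin{equation}\label{m2}
\E\exp\Big(\frac{n'}K\sum_bd(\hat G_b,\hat N_b\|H_b,1)\Big)\le(2m^2)^K=e^{o(n)} .
\end{equation}

\emph{Step 3: the two decoders.} Suppose that an error requires a wrong word $x'$ with
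\[
\hat I(x',y)\ge\frac1K\sum_bj_b(\hat G_b,\hat N_b)-o(1),
\]
where the statistics on the right belong to the transmitted word. Apply (\ref{m1}), the union bound, the inequality $\min(1,v)\le v^\rho$, and then (\ref{m2}). The ensemble exponent is at least
\begin{equation}\label{generic}
\liminf_n\frac1K\sum_b\inf_{G,N}\big[d(G,N\|H_b,1)+\rho j_b(G,N)\big]-\rho R .
\end{equation}
For the first decoder $j_b=\iota$, and Lemma \ref{L1} gives the bound in (a).

For LS, put $\theta=\int N_\rho$. Choose a finite real filter with delays in $\Lambda$ whose symbol $B$ satisfies
\[
\int|G_\rho-B|^2\le\int|(1-\Pi)G_\rho|^2+\rho^3 .
\]
We may assume $\|y\|^2\le C'n$, because the exponent of the complementary event tends to infinity with $C'$. By (\ref{osc}), each unit vector in the range of $\Pj_{x'}$ is within $o(1)$ of a bandwise multiple of $x'$. So $\hat\sigma(x',y)^2\ge\frac1K\sum_b\hat N_b'-o(1)$, where the primed statistics belong to $x'$. Also $n\hat\sigma(x,y)^2\le\|y-Bx\|^2$. An error therefore requires a wrong word with
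\[
\frac1K\sum_b\hat N'_b\le\frac1K\sum_b\big(\hat N_b+|\hat G_b-B_b|^2\big)+o(1).
\]
Since $\ln\hat N_b'\le\ln\theta+\hat N_b'/\theta-1$, we may take $j_b(G,N)=\iota(G,N)-d(G,N\|B_b,\theta)$. By (\ref{key}) and (\ref{generic}), the exponent is at least $E_0(\rho)-\rho R+\int\mu$, where
\begin{align*}
\mu&=\inf_{G,N}\big[d(G,N\|G_\rho,N_\rho)-\rho\,d(G,N\|B,\theta)\big]\\
&=\frac{1-\rho}2\ln\frac{1-\rho\beta}{1-\rho}+\frac\rho2\ln\beta-\frac{\rho\,|G_\rho-B|^2}{2\theta(1-\rho\beta)},
\qquad\beta=\frac{N_\rho}\theta .
\end{align*}
Here $\rho\beta\le3/4$, and the minimisations over $N$ and $G$ separate.

We have $\beta=1+\rho(r_0-\int r_0)+O(\rho^2)$. The first two terms of $\mu$ sum to $-\rho(\beta-1)^2/4+O(\rho^4)$, with integral $-W\rho^3/4+O(\rho^4)$. By (\ref{expand}), the third term has integral $-A\rho^3/2+O(\rho^4)$. This gives the bound in (b). On a flat channel take $B=G_\rho$. Then $\theta=N_\rho$, and the infimum defining $\mu$ is $0$ for all $\rho\le1$.

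\emph{Step 4: one code for all channels.} Let $P,P'$ be white Gaussian laws whose means differ by at most $\delta\sqrt n$ and whose standard deviations are within $\delta$ of a fixed $\sigma$. For $q>1$ and any event $\mathcal E$, H\"older's inequality gives
\begin{equation}\label{holder}
P(\mathcal E)\le P'(\mathcal E)^{1-1/q}e^{nc(q,\delta)},\qquad c(q,\delta)\to0\ \text{ as }\delta\to0 .
\end{equation}
With (\ref{osc}), this shows that replacing $H$ by $H^\flat$ does not change the exponents.

List the channels with rational parameters. By Markov's inequality there is, for each $n$, a codebook whose error probability is at most $4n$ times the ensemble average, for both decoders and the first $n$ listed channels. Approximate an arbitrary channel by a listed one. Apply (\ref{holder}) once to the chosen code and once, in the other direction, to the ensemble. Letting $\delta\to0$ and then $q\to\infty$ shows that the code has at least the ensemble exponents on every channel.
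\end{proof}

Since $E_0(\rho)\ge\rho R_\rho$, both bounds of Lemma \ref{L7} are positive for small $\rho>0$ whenever $R<I$. So this code is universal, and LS is admissible, in agreement with \cite{LT}.

\begin{Thm}\label{T1}
Let $(h,\sigma)$ be a channel and $0<R<I$.

(a) Every universal code of rate $R$ has exponent at most $E(R)$, with any decoder. If $R\ge R_{cr}$, the channel-independent code and decoder of Lemma \ref{L7} attain $E(R)$.

(b) If the channel is not flat and $R\ge R_{cr}$, then $E(R)<E_F(R)$. Consequently, no code of any positive rate has exponent at least $E_F$ on all channels.
\end{Thm}

\begin{proof}
(a) If $R_\rho<R$, Lemmas \ref{L3}(b) and \ref{L2}(b) bound the exponent by $E(R_\rho)$. Let $R_\rho\uparrow R$. For attainment, use Lemma \ref{L7}(a) with $R_\rho=R$.

(b) Let $\sigma=1$ and $\rho\in[0,1]$. Use $|v|_+\ge\rho v$ in (\ref{EF}), and apply (\ref{key}) with the constant $N=\tau^2$. This gives, for every $R$,
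\begin{equation}\label{gap}
E_F(R)\ge E_0(\rho)-\rho R+\inf_\tau\int d(0,\tau^2\|0,N_\rho)
=E_0(\rho)-\rho R+\frac12\Big(\ln\int\frac1{N_\rho}+\int\ln N_\rho\Big).
\end{equation}
By Jensen's inequality, the last term is positive unless $N_\rho$ is constant. Taking $R_\rho=R$ proves the first claim.

By (\ref{gap}), $E_F(R)>0$ on every channel with $I>R$. A code with exponent at least $E_F$ on all channels would therefore be universal. For any $R>0$ and any non-flat $h$, some $\sigma$ gives $R_{cr}\le R<I$. On this channel the code would contradict (a).
\end{proof}

\begin{Thm}\label{T2}
(a) Let $(h,\sigma)$ be non-flat and $R=I(h,\sigma)$. There is a $\sigma_0<\sigma$ such that, for every white universal code of rate $R$, the error probability of the decoder with metric $u=I$ tends to $1$ on all channels $(h,\sigma')$ with $\sigma_0<\sigma'<\sigma$. Hence no white code of any rate $R>0$ makes this decoder reliable on all channels with $I>R$.

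(b) Every admissible type metric has the form
\[
u(h,\sigma)=\psi(\sigma,\|h\|^2+\sigma^2),
\]
with $\psi$ nonincreasing in its first argument. If $u$ is nondegenerate, $\psi$ is strictly decreasing in that argument.
\end{Thm}

\begin{proof}
(a) By scale invariance, let $\sigma=1$. Since $f$ is not constant, the even functions $f$ and $f/(1+f)$ are linearly independent. So there is a cosine polynomial $p$ with
\[
\int fp=-1,\qquad \int\frac{fp}{1+f}=1 .
\]
For small $\varepsilon>0$, choose a finite causal $g$ with $|G|^2=f(1+\varepsilon p)$. In the notation of Lemma \ref{L5}, $S-|G|^2=1-\varepsilon fp>0$ and $\tau^2=1+\varepsilon$. Moreover,
\[
\int\ln(S-|G|^2)=\varepsilon+O(\varepsilon^2),\qquad
I(g,\tau)=R+\frac\varepsilon2\Big(1-\int r_0\Big)+O(\varepsilon^2).
\]
As $\int r_0<1$, Lemma \ref{L5} applies. The last sentence of (a) follows because a code that is reliable under some decoder on all channels with $I>R$ is universal.

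(b) Fix $s>0$, and put $v(h)=u(h,\sqrt{s-\|h\|^2})$ for $\|h\|^2<s$. Let $h^0,h^1$ have finite support, with $0<\|h^1\|<\|h^0\|<\sqrt s$. Join them by a smooth path $h^t$, $0\le t\le1$, in a finite-dimensional coordinate space, so that $\|h^t\|^2=\|h^0\|^2-ct$ with $c>0$.

Take $h=h^t$, $\sigma^2=s-\|h^t\|^2$ and $g=h^{t+\delta}$. For small $\delta>0$, uniformly in $t$, we have $|G|^2<S$ and
\[
\int\ln\frac{S-|G|^2}{\sigma^2}=\frac{c\delta}{\sigma^2}+O(\delta^2)>0 .
\]
Admissibility provides a white code of rate $I(h,\sigma)$ for which the $u$-decoder is reliable on all channels of larger mutual information, in particular on $(h,\sigma')$ for $\sigma'<\sigma$. Lemma \ref{L5} then forces $v(h^{t+\delta})\le v(h^t)$. Finitely many such steps give $v(h^1)\le v(h^0)$.

By continuity and density, $v(g)\le v(h)$ whenever $\|g\|\le\|h\|<\sqrt s$. So $v$ is a nondecreasing function of $\|h\|$, which is the stated form. If it took the same value at two different norms, it would be constant on the open shell between them. Nondegeneracy excludes this.
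\end{proof}

For a given channel, let $E_T(R)$ be the supremum of the exponent over all white universal codes of rate $R$ and all admissible nondegenerate type metrics. Let $E_{LS}(R)$ be the supremum of the LS exponent over all universal codes of rate $R$, white or not. In both suprema the code may be chosen to favour the given channel.

\begin{Thm}\label{T3}
On every non-flat channel,
\[
E_T(R)<E(R)\quad\text{and}\quad E_{LS}(R)<E(R)\qquad\text{for }0<R<I .
\]
As $R\uparrow I$ with the channel fixed,
\begin{align}
E(R)-E_T(R)&=(\kappa+o(1))\Big(\frac{I-R}V\Big)^3,\label{main}\\
E(R)-E_{LS}(R)&\ge\Big(\frac W4+o(1)\Big)\Big(\frac{I-R}V\Big)^3.\label{mainLS}
\end{align}
For the two-sided window, (\ref{mainLS}) is an equality. The asymptotic loss in (\ref{main}) is attained by LS with the code of Lemma \ref{L7}. On flat channels, $E_T(R)=E_{LS}(R)=E(R)$ for $R_{cr}\le R<I$.
\end{Thm}

\begin{proof}
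The LS metric is admissible and nondegenerate. Use Lemma \ref{L7}(b) with $R_\rho=R$, so that $\rho\sim(I-R)/V$ by (\ref{expand}). Both losses are then at most $(\kappa+o(1))((I-R)/V)^3$. For the two-sided window, $\kappa=W/4$. The flat case follows from the same lemma and Theorem \ref{T1}(a).

We turn to the lower bounds on the losses. By Theorem \ref{T2}(b), Lemma \ref{L6} covers all the decoders in question. Its hypotheses are scale invariant, so we check them with $\sigma=1$. Take $\rho>0$ with $\gamma=R_\rho-R>0$, and put
\[
(G,N)=(G_\rho,N_\rho),\qquad S=S_\rho,\qquad t=R/R_\rho,\qquad N_2=\min(S,\theta).
\]
Here $\theta$ is the unique level with $\frac12\int\ln(S/N_2)=R$. It depends continuously on $\rho$ and $R$. By convexity,
\[
\tfrac12\int\ln(S/N_1)=-\tfrac12\int\ln(1-t^2r_\rho)\le t^2R_\rho<R .
\]
We have $1-t=\gamma/R_\rho$, $|G|\le|H|$ and $N\ge1$. So the second integral in (\ref{cond}) is $O(\gamma^2)$, as long as $R$ stays away from $0$.

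Let $\varphi(v)=v-1-\ln v\ge0$. At each frequency, either $N_2=\theta$ or $N\le N_2<\theta$. In both cases,
\[
N-N_2=N_2\ln\frac N{N_2}+N_2\,\varphi\Big(\frac N{N_2}\Big)
\ge\theta\ln\frac N{N_2}+N_2\,\varphi\Big(\frac N{N_2}\Big).
\]
Also $\int\ln(N/N_2)=-2\gamma$. Therefore (\ref{cond}) holds as soon as
\begin{equation}\label{suff}
2\theta\gamma+O(\gamma^2)<\int N_2\,\varphi(N/N_2)+a .
\end{equation}
In that case Lemma \ref{L6}, Lemma \ref{L2}(b) and (\ref{tangent}) bound the exponent by
\begin{equation}\label{concl}
E(R_\rho)\le E(R)-\rho\gamma .
\end{equation}

\emph{Fixed rate.} Let $R_\rho\downarrow R$. The left side of (\ref{suff}) tends to $0$. The integral on the right tends to its value at $R_\rho=R$, which vanishes only if $N=\min(S,\theta)$ everywhere. But $N<S$ except at finitely many frequencies, so this would force $N\equiv\theta$, and the channel would be flat. Thus (\ref{suff}) holds for some $\gamma>0$, even with $a=0$. This $\gamma$ depends on neither the code nor the metric, and (\ref{concl}) gives the two strict inequalities.

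\emph{Rates near $I$.} Fix $k>0$, and determine $\rho$ from $R=R_\rho-k\rho^2$. Then $\gamma=k\rho^2$ and $\rho\sim(I-R)/V$. The level $\theta$ satisfies
\[
\int\ln\min(S,\theta)=\int\ln N+2\gamma=\rho\int r_0+O(\rho^2).
\]
Here $S\ge1$ and $S\to1+f$ uniformly, with $f>0$ almost everywhere. Hence $\theta>1$ and $\theta\to1$, and the measure of $\{S<\theta\}$ tends to $0$. The left side is therefore $(1+o(1))\ln\theta$, which gives $\theta=1+\rho\int r_0+o(\rho)$.

On $\{S\ge\theta\}$ we now have $N/N_2=1+\rho(r_0-\int r_0)+o(\rho)$ uniformly. Keeping only this set in the integral,
\[
\int N_2\,\varphi(N/N_2)\ge\tfrac12W\rho^2-o(\rho^2).
\]
For a white code, $a=A\rho^2+O(\rho^3)$ by (\ref{expand}). So (\ref{suff}) holds for small $\rho$ for all white universal codes if $k<\kappa$, and for all universal codes if $k<W/4$. By (\ref{concl}) the loss is then at least $k\rho^3$. Letting $k$ increase to $\kappa$, respectively to $W/4$, completes the proof.
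\end{proof}

\section{Numerical Result}\label{sec:num}

Write $\Delta=I-R$. By (\ref{expand}), $E(R)\sim\Delta^2/(2V)$ and $E_0(\rho)=I\rho-V\rho^2/2+O(\rho^3)$. The last term of (\ref{gap}) is $W\rho^2/4+O(\rho^3)$. Optimising (\ref{gap}) over $\rho$ gives
\[
E_F(R)\ge\frac{(1+o(1))\Delta^2}{2V-W},\qquad 2V-W=2\int r_0(1-r_0)+\Big(\int r_0\Big)^2 .
\]

Take $h=(1,1)$ and $\sigma=1$. Then $1+f=3+2\cos\omega$, and the Fourier coefficients of $1/(1+f)$ are $(-q)^{|j|}/\sqrt5$ with $q=(3-\sqrt5)/2$. For the causal window,
\[
I=\ln\frac{1+\sqrt5}2,\qquad
V=\frac12-\frac3{10\sqrt5},\qquad
W=\frac3{5\sqrt5}-\frac15,\qquad
A=\frac{q^2}{5\sqrt5}.
\]
The leading terms as $\Delta\to0$, with rounded coefficients, are as follows.
\begin{center}
\begin{tabular}{lr}
\hline
Best universal exponent $E$ & $1.367\,\Delta^2$\\
Lower bound on the announced exponent $E_F$ & $1.508\,\Delta^2$\\
Loss $E-E_T$, causal window & $0.482\,\Delta^3$\\
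Loss $E-E_T$, two-sided window & $0.349\,\Delta^3$\\
\hline
\end{tabular}
\end{center}

The excess of $E_F$ can be much larger than in this example. Let $r_0$ approach the indicator of a symmetric band of relative width $w$. Then $2V\to w$ and $2V-W\to w^2$. So the ratio $E_F/E$ near $I$ is unbounded over channels.

\section{Discussion}\label{sec:disc}

The optimal test channel has coloured noise $N_\rho$, even though the true noise is white. An ISI type records only the total power of the residual, and the minimum in (\ref{EF}) runs only over white noise. This is why $E_F$ is too large. In the packing lemma of \cite{Farkas}, conditional typicality of an output is taken to imply its typicality for the output law. A residual with the right power and the wrong spectrum violates that implication. The conclusion that blind decoding can reach $I(h,\sigma)$ remains true, with another decoder.

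Theorems \ref{T1} and \ref{T3} show that, above the critical rate, generalised likelihood decoding of a universal code can be optimal exactly when the channel is flat. Otherwise no choice of universal codebook closes the gap, while the band decoder of \cite{ElF} does. Its ensemble is thus optimal among all universal codes at these rates.

Several questions remain. Below $R_{cr}$ we have only bounds on the best universal exponent. We know the loss $E-E_T$ exactly only to leading order near $I$. Our attainability results are for the cyclic model, whereas the converses also cover linear convolution with zero padding. Finally, Theorems \ref{T2} and \ref{T3} make no claim about metrics that depend on the rate, such as the competitive minimax rule of \cite{FM}, or about discontinuous metrics.

\begin{thebibliography}{99}
\bibitem{Farkas} L. Farkas, ``Blind decoding of linear Gaussian channels with ISI, capacity, error exponent, universality,'' arXiv:0801.0540, 2008.
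\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{FL} M. Feder and A. Lapidoth, ``Universal decoding for channels with memory,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{HM} W. Huleihel and N. Merhav, ``Universal decoding for Gaussian intersymbol interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, pp. 1606--1618, 2015.
\bibitem{ElF} N. Elkayam and M. Feder, ``Universal decoding for Gaussian MIMO-ISI: Spherical ensembles and symmetric neighborhoods,'' arXiv:2611.09383, 2026.
\bibitem{LT} A. Lapidoth and \.I. E. Telatar, ``Gaussian ISI channels and the generalized likelihood ratio test,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2000.
\bibitem{LZ} A. Lapidoth and J. Ziv, ``On the universality of the LZ-based decoding algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
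\bibitem{SV} S. Shamai and S. Verd\'u, ``The empirical distribution of good codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, 1997.
\bibitem{PV} Y. Polyanskiy and S. Verd\'u, ``Empirical distribution of good channel codes with non-vanishing error probability (extended version),'' arXiv:1309.0141, 2013.
\bibitem{BS} R. Bustin and S. Shamai, ``MMSE of `bad' codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{AG} E. Asadi Kangarshahi and A. Guill\'en i F\`abregas, ``A sphere-packing error exponent for mismatched decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{SB} A. Somekh-Baruch, ``A single-letter upper bound on the mismatch capacity via multicast transmission,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Tal} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, pp. 587--600, 1996.
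\bibitem{FM} M. Feder and N. Merhav, ``Universal composite hypothesis testing: A competitive minimax approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\end{thebibliography}

\end{document}
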